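\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Short Proof of the Sandwiching Bounds for Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gopalan, Reingold, Sharan and Wieder on multi-calibrated
partitions says that the resulting importance weights obey sandwiching bounds:
on each test set, their average lies between two averages of the true weights,
up to a small error. We give a short proof in which each bound comes from summing
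one pointwise inequality. It lowers the constant in the upper bound from $3$ to
$1$ and removes the norm of the weights from the lower bound. Both of our
constants are optimal.

The error term in the original lower bound is incorrect as printed, so that
inequality cannot be proved verbatim. Our lower bound is stronger than the one the
original argument gives once it is repaired. We also recover the printed
inequality up to a threshold on the importance of the set, and show that it can
fail beyond this threshold. The same method handles partitions with exceptional
cells.
\end{abstract}

\section{Introduction}

Suppose that a hospital compares this year's patients, drawn from a distribution
$R$, with last year's, drawn from $P$. The importance weight $w^*(x)=R(x)/P(x)$
says how much more common patients of type $x$ have become. The hospital has only
an estimate $w$ of these weights, and it judges a group $C$ by the average of $w$
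over this year's patients in $C$. This average should reveal a real increase in
the group, and it should not report more than the true weights would.

Gopalan, Reingold, Sharan and Wieder \cite{GRSW} formalized these two requirements
and derived them from multi-calibration, a notion they adapted from \cite{HKRR}.
This paper simplifies their derivation.\footnote{All numbering and all quoted
statements refer to the arXiv version of \cite{GRSW} from March 2021. We have not
compared them with the text of the proceedings version.}

\subsection{Sandwiching Bounds}

The two requirements are expressed by the sandwiching bounds
\begin{equation}\label{eq:ideal}
  \E_{P|_C}[w^*]\;\le\;\E_{R|_C}[w]\;\le\;\E_{R|_C}[w^*].
\end{equation}
The leftmost term equals $R(C)/P(C)$, and we denote it by $\mu$. Theorem~3.1 of
\cite{GRSW} asserts that the weights of an $\alpha$-multi-calibrated partition
satisfy, for each test set $C$,
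\begin{equation}\label{eq:printed}
  \mu-\frac{2\alpha\norm{w}_2^2}{R(C)}
  \;\le\;\E_{R|_C}[w]\;\le\;
  \E_{R|_C}[w^*]+\frac{3\alpha\norm{w}_2^2}{R(C)}.
\end{equation}

\medskip\noindent{\bf A necessary correction: }
The left inequality in \eqref{eq:printed} is false in general. Take a single test
set with $P(C)=0.01$ and $R(C)=0.1$. The partition with one cell is
$0.1$-multi-calibrated and has $w\equiv1$, so the inequality reads $8\le1$.

The cause is a slip in the proof of \cite[Lemma~3.4]{GRSW}. The cross term of
$(\mu-\alpha/P(C))^2$ is written there as $2\alpha R(C)/P(C)$, and it should be
$2\alpha R(C)/P(C)^2$. With this repair, the original argument gives
\begin{equation}\label{eq:repaired}
  \E_{R|_C}[w]\;\ge\;\mu-\frac{2\alpha}{P(C)}-\frac{\alpha\norm{w}_2^2}{R(C)}.
\end{equation}
So the conclusion that multi-calibration implies sandwiching is unaffected. We
will prove \eqref{eq:repaired} without its last term.

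\subsection{Two Test Functions}

The original proof restates \eqref{eq:ideal} in terms of correlations under $P|_C$,
and restates multi-calibration in terms of conditional expectations. It then
compares $\E_{P|_C}[ww^*]$ with the second moment $\E_{P|_C}[w^2]$, and bounds that
moment from both sides. This takes four lemmas, and each side of the sandwich pays
for calibration twice.

We skip the restatements and the second moment. Multi-calibration says that $R$
and $wP$ give nearly the same sum over $C$ to any function that is constant on
cells. We use this once for each side. The function is $w$ for the upper bound
and $\max(2\mu-w,0)$ for the lower bound. The only other facts needed are
$(w-w^*)^2\ge0$ and $(w-\mu)^2\ge0$.

\subsection{Summary of Our Contributions}

\begin{enumerate}
\item We give a short proof of the upper bound in \eqref{eq:printed} with constant
$1$, and of a lower bound with error $2\alpha/P(C)$. Neither constant can be
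reduced.
\item We prove the printed lower bound in \eqref{eq:printed} whenever
$\mu\le\norm{w}_2^2+\frac12$, and show that this threshold is sharp.
\item For $(\alpha,\beta)$-multi-calibration \cite[Theorem~4.6]{GRSW}, we prove the
printed upper bound for all test sets, and the printed lower bound for all test
sets with $P(C)\ge\beta$. The latter can fail when $P(C)=\beta/4$.
\end{enumerate}

\subsection*{Outline of this Paper}

Section~\ref{sec:def} recalls the definitions, and Section~\ref{sec:main} contains
the whole proof of the main theorem. Section~\ref{sec:ab} treats exceptional
cells, and Section~\ref{sec:related} discusses related arguments. The examples
that show sharpness are in Appendix~\ref{sec:gap}.

\section{Partitions and Multi-calibration}\label{sec:def}

The definitions are those of \cite{GRSW}. Let $P$ and $R$ be distributions on a
discrete domain $\X$, with $P(x)>0$ for all $x$ so that $w^*$ is defined. (On a
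general domain, take $w^*=dR/dP$ and read sums over points as integrals.) Let
$\mC\subseteq2^\X$ be a family of test sets. We write $R|_C$ for $R$ conditioned
on $C$, and assume $R(C)>0$ whenever we use it.

A finite partition $\mS$ of $\X$ defines weights $w$ and a distribution $Q$ by
\[
  w(x)=w(S)=\frac{R(S)}{P(S)}\quad\text{for }x\in S\in\mS,
  \qquad Q(x)=w(x)P(x).
\]
Put $\norm{w}_k=(\E_P[w^k])^{1/k}$, so that $\norm{w}_k\ge\norm{w}_1=1$ for
$k\ge1$. Since $Q(S)=R(S)$ for each cell, any $f$ that is constant on cells has
$\E_R[f]=\E_P[wf]$. In particular $\E_R[w]=\norm{w}_2^2$.

\begin{definition}
The partition $\mS$ is $\alpha$-multi-calibrated for $(P,R,\mC)$ if
\begin{equation}\label{eq:mc}
  |R(C\cap S)-Q(C\cap S)|\le\alpha R(S)
\end{equation}
for all $C\in\mC$ and $S\in\mS$.
\end{definition}

For a set $C$ and a function $f$, write
\[
  \Delta_C(f)=\sum_{x\in C}f(x)\bigl(R(x)-Q(x)\bigr).
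\]
If $f\ge0$ is constant on cells, then multiplying \eqref{eq:mc} by $f(S)$ and
summing over $S$ gives
\begin{equation}\label{eq:test}
  |\Delta_C(f)|\le\alpha\E_R[f].
\end{equation}

\section{Multi-calibration implies Sandwiching}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $w$ be the weights of a partition that is $\alpha$-multi-calibrated for
$(P,R,\mC)$. Then every $C\in\mC$ satisfies
\[
  \E_{P|_C}[w^*]-\frac{2\alpha}{P(C)}
  \;\le\;\E_{R|_C}[w]\;\le\;
  \E_{R|_C}[w^*]+\frac{\alpha\norm{w}_2^2}{R(C)}.
\]
\end{theorem}

We first bound the violation of each side of \eqref{eq:ideal} by a single test.
This step does not use calibration.

\begin{lemma}\label{lem:main}
Let $C$ be any set with $R(C)>0$, let $\mu=R(C)/P(C)$, and let $f$ be either
$\max(2\mu-w,0)$ or $2\mu-w$. Then
\begin{align}
  R(C)\E_{R|_C}[w-w^*]&\le-\Delta_C(w),\label{eq:up}\\
  R(C)\E_{R|_C}[\mu-w]&\le\Delta_C(f).\label{eq:low}
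\end{align}
\end{lemma}

\begin{proof}
Since $(w-w^*)^2\ge0$, we have $w^*(w-w^*)\le w(w-w^*)$. Multiplying by $P(x)$,
\[
  R(x)\bigl(w(x)-w^*(x)\bigr)\le w(x)\bigl(Q(x)-R(x)\bigr).
\]
Since $(w-\mu)^2\ge0$, we have $fw\le\mu^2$. Together with $f\ge2\mu-w$, this gives
\[
  \bigl(2\mu-w(x)\bigr)R(x)-\mu^2P(x)\le f(x)\bigl(R(x)-Q(x)\bigr).
\]
Sum both displays over $x\in C$, using $\mu^2P(C)=\mu R(C)$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f=\max(2\mu-w,0)$, so that $0\le f\le2\mu$. By \eqref{eq:test}, the right
sides of \eqref{eq:up} and \eqref{eq:low} are at most $\alpha\norm{w}_2^2$ and
$2\alpha\mu$ respectively. Divide by $R(C)$.
\end{proof}

Our error term $2\alpha/P(C)$ equals $2\alpha\mu/R(C)$, so Theorem~\ref{thm:main}
already gives all of \eqref{eq:printed} when $\mu\le\norm{w}_2^2$. A closer
estimate of $\E_R[f]$ reaches the threshold that Lemma~\ref{lem:gap1} shows to be
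sharp.

\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, the lower bound in \eqref{eq:printed}
holds whenever $\mu\le\norm{w}_2^2+\frac12$.
\end{corollary}

\begin{proof}
By the preceding remark we may assume $\mu\ge1$. Then $f=\max(2\mu-w,0)$ satisfies
$wf\le(2\mu-2)w+1$: this is clear where $f=0$, and is $(w-1)^2\ge0$ elsewhere.
Hence $\E_R[f]=\E_P[wf]\le2\mu-1\le2\norm{w}_2^2$. Now apply \eqref{eq:test} and
\eqref{eq:low}.
\end{proof}

\section{$(\alpha,\beta)$-multi-calibration}\label{sec:ab}

The algorithm of \cite{GRSW} aims at a relaxed notion, in which two cells that are
hard to sample are exempt from calibration.

\begin{definition}
A partition $\mS=\{S_1,\dots,S_m,T_0,T_1\}$ is $(\alpha,\beta)$-multi-calibrated
for $(P,R,\mC)$ if \eqref{eq:mc} holds for all $C\in\mC$ on each of
$S_1,\dots,S_m$, and
\[
  P(T_0)\le\min(\beta,R(T_0)),\qquad R(T_1)\le\min(\beta,P(T_1)).
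\]
\end{definition}

If $T_j$ is empty, we set $w(T_j)=0$. As in \cite{GRSW}, let
$\ell=\alpha\norm{w}_2^2+\sqrt\beta\,\norm{w}_4^2$.

\begin{theorem}\label{thm:ab}
Let $w$ be the weights of a partition that is $(\alpha,\beta)$-multi-calibrated for
$(P,R,\mC)$. Then every $C\in\mC$ satisfies
\begin{equation}\label{eq:ab-up}
  \E_{R|_C}[w]\le\E_{R|_C}[w^*]+\frac{2\ell}{R(C)}.
\end{equation}
If either {\rm(i)} $R(C)-Q(C)\le\alpha+2\beta$ or {\rm(ii)} $P(C)\ge\beta$, then also
\begin{equation}\label{eq:ab-low}
  \E_{R|_C}[w]\ge\E_{P|_C}[w^*]-\frac{2\ell}{R(C)}-\frac{2(\alpha+2\beta)}{P(C)}.
\end{equation}
\end{theorem}

Theorem~4.6 of \cite{GRSW} states \eqref{eq:ab-up} with $3\ell$ in place of
$2\ell$, and states \eqref{eq:ab-low} with no condition. Its proof relies on their
Lemma~4.5, according to which (i) always holds. Lemma~\ref{lem:gap3} gives an
instance where both (i) and \eqref{eq:ab-low} fail. Thus case (i) covers what the
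original argument establishes. Case (ii) restores the bound for every set whose
mass is at least $\beta$.

\begin{proof}
On any cell $T$ we have $Q(C\cap T)-R(C\cap T)\le Q(T)=R(T)$. Using this on
$T_0,T_1$ and \eqref{eq:mc} on the other cells,
\[
  -\Delta_C(w)\le\alpha\norm{w}_2^2+w(T_0)R(T_0)+w(T_1)R(T_1)\le2\ell.
\]
The last step uses
$w(T_0)R(T_0)=\sqrt{P(T_0)}\sqrt{P(T_0)w(T_0)^4}\le\sqrt\beta\,\norm{w}_4^2$, as in
\cite{GRSW}, and $w(T_1)R(T_1)\le\min(1,\beta)\le\sqrt\beta\,\norm{w}_4^2$. Now
\eqref{eq:up} gives \eqref{eq:ab-up}.

\medskip\noindent{\bf Case (i).} Apply \eqref{eq:low} with $f=2\mu-w$, for which
\[
  \Delta_C(f)=2\mu\bigl(R(C)-Q(C)\bigr)-\Delta_C(w)\le2\mu(\alpha+2\beta)+2\ell.
\]

\noindent{\bf Case (ii).} Put $D=C\setminus T_0$, $a=R(D)$, $b=R(C\cap T_0)$ and
$\gamma=\alpha+\beta$. Since $D$ avoids $T_0$,
\begin{equation}\label{eq:D}
  \sum_{S\in\mS}|R(D\cap S)-Q(D\cap S)|\le\gamma.
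\end{equation}
We claim that
\[
  P(D)\sum_{x\in D}R(x)w(x)\ge a^2-2\gamma a,
  \qquad
  P(T_0)\sum_{x\in C\cap T_0}R(x)w(x)=R(T_0)\,b\ge b^2.
\]
The second claim is immediate, and so is the first if $a=0$. If $a>0$, apply
\eqref{eq:low} to the set $D$ with $f=\max(2a/P(D)-w,0)$, and note that
$\Delta_D(f)\le2\gamma a/P(D)$ by \eqref{eq:D}.

Both $P(D)$ and $P(T_0)$ are at most $P(C)$, and $a+b=R(C)$. Adding the two claims
therefore gives
\[
  P(C)R(C)\E_{R|_C}[w]\;\ge\;a^2+b^2-2\gamma a
  \;=\;R(C)^2-2\gamma R(C)-2b(a-\gamma).
\]
Here $0\le b\le Q(T_0)$, and $a-\gamma\le Q(C)$ by \eqref{eq:D}. H\"older's
inequality gives $Q(A)\le P(A)^{3/4}\norm{w}_4$ for every set $A$, so
\[
  b(a-\gamma)\le\beta^{3/4}P(C)^{3/4}\norm{w}_4^2
  \le\sqrt\beta\,P(C)\norm{w}_4^2\le\ell P(C).
\]
Dividing by $P(C)R(C)$ yields \eqref{eq:ab-low}.
\end{proof}

\section{Other Related Work}\label{sec:related}

The closest argument that we know, besides \cite{GRSW}, is due to Gopalan, Kim,
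Singhal and Zhao \cite{GKSZ}. They prove moment sandwiching bounds for predictors
with values in $[0,1]$, and show that the degree-two bounds need only two tests,
the constant function and the predictor itself. The idea that a few tests suffice
for sandwiching is theirs. Like that of \cite{GRSW}, their chain of inequalities
passes through the second moment. Our untruncated function $2\mu-w$ is a
combination of the analogous two tests, and gives \eqref{eq:repaired}. Truncating
it at zero is what removes the norm of $w$.

Gopalan, Narodytska, Reingold, Sharan and Wieder \cite{GNRSW} obtain sandwiching
bounds for $\log w$ from a Pythagorean property of the KL divergence. By Jensen's
inequality these also bound $\E_{R|_C}[w]$ from below, with an error that depends
on $\max_x|\log w(x)|$.

The two squares in Lemma~\ref{lem:main} are standard tools. Expanding $(w-w^*)^2$
is the basis of least-squares importance estimation \cite{KHS}, and the
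relation between multi-calibration and squared error is studied in
\cite{GKSZ,GHKRS}. The inequality $w(2\mu-w)\le\mu^2$ is the quadratic case of the
convex duality used for divergence estimation in \cite{NWJ}.

\appendix

\section{Gap Instances}\label{sec:gap}

None of the proofs above depends on this appendix. In each example $\mC=\{C\}$.

\begin{lemma}\label{lem:gap1}
The constant $2$ in the lower bound of Theorem~\ref{thm:main} cannot be reduced.
Moreover, for all $N>1$ and $t>N+\frac12$, the lower bound in \eqref{eq:printed}
fails on instances with $\norm{w}_2^2=N$ and $\mu$ arbitrarily close to $t$.
\end{lemma}

\begin{proof}
Fix any $N,t>1$, and take $\eta\in(0,1)$ small enough that $1+(t-1)\eta/2\le N$.
For $\alpha\in(0,1)$, consider
\[
\begin{array}{c|ccccc}
x&1&2&3&4&5\\\hline
P(x)&(1-\eta)\alpha^2&(1-\eta)(1-\alpha^2)&\eta/(2t)&u&\eta-\eta/(2t)-u\\
R(x)&(1-\eta)\alpha&(1-\eta)(1-\alpha)&\eta/2&\eta/2&0
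\end{array}
\]
with cells $\{1,2\},\{3\},\{4\},\{5\}$ and $C=\{1,3\}$. The choice of $\eta$ lets us
pick $u\in(0,\eta/2]$ so that
\[
  \norm{w}_2^2=1-\eta+\frac{t\eta}{2}+\frac{\eta^2}{4u}=N.
\]
The only calibration error is $(1-\eta)(\alpha-\alpha^2)$, on the first cell, so the
partition is $\alpha$-multi-calibrated. We have $w(1)=1$ and $w(3)=t$. As
$\alpha\to0$, we get $\mu\to t$ and
\[
  R(C)\E_{R|_C}[\mu-w]
  =\frac{(\eta/2+(1-\eta)\alpha)^2}{\eta/(2t)+(1-\eta)\alpha^2}
   -\frac{t\eta}{2}-(1-\eta)\alpha
  =(2t-1)(1-\eta)\alpha+O(\alpha^2).
\]
If $t>N+\frac12$, this exceeds $2N\alpha$ once $\eta$ and then $\alpha$ are small,
contradicting \eqref{eq:printed}. Dividing by $\alpha\mu$ shows that
$P(C)\E_{R|_C}[\mu-w]/\alpha$ tends to $(2-1/t)(1-\eta)$, which can be arbitrarily
close to $2$.
\end{proof}

In this example $P(C)$ and $R(C)$ stay bounded away from zero as $\alpha\to0$. The
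failure of \eqref{eq:printed} is therefore not limited to sets of mass comparable
to $\alpha$.

\begin{lemma}\label{lem:gap2}
The constant $1$ in the upper bound of Theorem~\ref{thm:main} cannot be reduced.
\end{lemma}

\begin{proof}
Let $C$ be one point of a two-point domain, with $P(C)=\frac12$ and
$R(C)=\frac12-\alpha$. The partition with one cell is $\alpha$-multi-calibrated and
has $w\equiv1$. Then $R(C)\E_{R|_C}[w-w^*]=(1-2\alpha)\,\alpha\norm{w}_2^2$. Let
$\alpha\to0$.
\end{proof}

\begin{lemma}\label{lem:gap3}
For $0<\beta<1/16$, there is a $(0,\beta)$-multi-calibrated partition and a test set
with $P(C)=\beta/4$ such that $R(C)-Q(C)=3/4$ and \eqref{eq:ab-low} fails.
\end{lemma}

\begin{proof}
On $\X=\{1,2,3\}$ let $P=(\beta/4,\,3\beta/4,\,1-\beta)$ and $R=(1,0,0)$. Take
$T_0=\{1,2\}$, $T_1=\emptyset$, $S_1=\{3\}$ and $C=\{1\}$. This partition is
$(0,\beta)$-multi-calibrated, with $w=1/\beta$ on $T_0$ and $w=0$ on $S_1$. Hence
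$Q(C)=1/4$, $\ell=1/\beta$ and $\mu=4/\beta$. Inequality \eqref{eq:ab-low} would say
$1/\beta\ge2/\beta-16$, which is false for $\beta<1/16$.
\end{proof}

\end{document}
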